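# On the Price of the Equivalence between Positional Node Embeddings and Structural Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Every positional node embedding can be sampled by a structural representation fed with independent node noise. This work determines the worst-case cost of that replacement in stability. The cost in average sensitivity is at most twice the number of anchor nodes needed to fix the symmetries of the graph. It can also be linear in the number of nodes, the largest order possible, even for an embedding with no long-range correlations. We construct bounded-degree graphs on which a three-hop positional rule samples a uniformly random maximum independent set exactly. On the same graphs, every equivariant function of node noise that reaches even 1% of the optimum is chaotic: redrawing the noise of O(1) random nodes changes a constant fraction of its outputs. The bound holds for all architectures, including most-expressive ones.

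## 1 Introduction

Srinivasan and Ribeiro (2020) defined a node embedding as a sample from a permutation-equivariant distribution, and proved that embeddings and structural representations carry the same information. Their definition constrains only the *law* of the sample. The program that draws it may use an arbitrary node ordering, provided that the ordering leaves no trace in the law.

Graph neural networks (GNNs) with random features and equivariant generative models obey a stronger constraint: the *program* is an equivariant function of the graph and of independent noise. Noise outsourcing shows that no distribution is lost in this way (Bloem-Reddy and Teh, 2020). However, the functions it produces are merely measurable, and networks are stable in one sense or another. *Does the equivalence survive when the sampler has to be stable?*

Simple examples suggest that it does. To give opposite labels to two isomorphic components, any sampler must spread one random choice across a whole component, whether or not it is equivariant. To break the symmetry of many separate pairs of twins, each pair can compare its two noise values. In both cases the equivariant sampler is only as global as the distribution itself. *If a distribution can be sampled locally, can it be sampled locally and equivariantly?*

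*Contributions:* We answer both questions, with bounds that match up to a constant factor.

- (a) Any sampler can be made equivariant at an additive cost in sensitivity of at most $2\log_2|\mathrm{Aut}(G)|$.
- (b) A cost of order $n$ can be unavoidable, even when the original sampler has constant sensitivity.
- (c) The lower bound applies to crude approximations and survives a linear number of anchors.
- (d) It separates positional from structural samplers in receptive field, circuit size, Lipschitz constant and polynomial degree.

## 2 Preliminaries

Let $G=(A,X)$ be a graph with node set $V$ and $n=|V|$. A permutation $g$ acts on node-indexed vectors by $(gz)_v=z_{g^{-1}v}$. We write $d$ for Hamming distance, $|z|$ for the number of nonzero entries of $z$, and $\alpha(G)$ for the independence number. Subsets of $V$ are identified with their indicator vectors.

**Definition 1 (Node embedding).** A node embedding of $G$ over a finite alphabet $\Sigma$ is a random $Z\in\Sigma^V$ whose law is invariant under $\mathrm{Aut}(G)$.

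This is Definition 12 of Srinivasan and Ribeiro, restricted to one isomorphism class. Our main example is defined on every graph: $Z^{\mathrm{MIS}}$ is a uniformly random maximum independent set.

**Definition 2 (Positional and structural samplers).** Let $\omega=(\omega_v)_{v\in V}$ be i.i.d. with values in any probability space. A *positional sampler* is any measurable map $\Phi:\omega\mapsto\Phi(\omega)\in\Sigma^V$. It is *structural* if $\Phi(g\omega)=g\Phi(\omega)$ almost surely for every $g\in\mathrm{Aut}(G)$. It *samples* $Z$ if $\Phi(\omega)$ has the law of $Z$.

Every structural node representation $\Gamma$ gives a structural sampler $\Phi_v(\omega)=\Gamma(v,A,[X,\omega])$. Both kinds of sampler may depend on the whole graph and use unlimited computation.

**Definition 3 (Sensitivity).** Let $\omega^u$ be $\omega$ with coordinate $u$ redrawn. The sensitivity of $\Phi$ is
$$s(\Phi)=\frac1n\sum_{u\in V}\mathbb E\,d\big(\Phi(\omega),\Phi(\omega^u)\big)\in[0,n].$$

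Low sensitivity is a weak requirement. It allows discontinuities, and it allows electing a leader whose identity changes every output.

**Definition 4 (Perturbation).** A $\theta$-perturbation $\omega'$ of $\omega$ redraws each coordinate independently with probability $\theta$. For standard Gaussian noise, we also allow a jointly Gaussian copy with coordinatewise correlation $1-\theta$.

**Definition 5 (Base size).** The base size $b(G)$ is the least size of a node set fixed pointwise by no automorphism other than the identity.

Fixing a node that is still moved at least halves the group, so $b(G)\le\min\{n,\log_2|\mathrm{Aut}(G)|\}$.

## 3 The Price of Sampling Node Embeddings with Structural Representations

*Roadmap:* We first bound the price on all graphs, and then show that the bound is attained. Proofs are in the Appendix.

### 3.1 On What Structural Samplers Can Do

**Theorem 1.** If a positional sampler $\Phi$ samples a node embedding $Z$ of $G$, then some structural sampler $\Phi'$ samples $Z$ and satisfies
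$$s(\Phi')\le s(\Phi)+2b(G).$$

The equivalence is therefore stable whenever a few anchors remove all symmetry. The term $b(G)$ looks wasteful when the symmetries are local. A disjoint union of edges, for instance, has base size $n/2$, yet its symmetries are broken with constant sensitivity.

### 3.2 On What Only Positional Samplers Can Do

A node of $Z\subseteq V$ is *isolated* if it has no neighbor in $Z$. In an independent set, every node is isolated.

**Theorem 2 (The price can be linear).** For every $\delta\in(0,1/2]$ there are constants $M,c>0$ and infinitely many featureless graphs $G$ of maximum degree at most $M$ with the following properties.

**(a)** $Z^{\mathrm{MIS}}$ is sampled exactly by a positional sampler that uses one fair bit per node. Each output depends on at most $M$ bits, all within distance 3. In particular, the sensitivity is at most $M$, and the restrictions of $Z^{\mathrm{MIS}}$ to node sets at distance more than 6 are independent.

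**(b)** Let $\Phi$ be any structural sampler of subsets of $V$. Let $p$ be the probability that $\Phi(\omega)$ has at least $\delta\,\alpha(G)$ isolated nodes. Then, for an $(M/n)$-perturbation $\omega'$,
$$\mathbb E\,d\big(\Phi(\omega),\Phi(\omega')\big)\ge cpn,\qquad\text{and}\qquad s(\Phi)\ge cpn.$$

**(c)** Part (b) still holds if up to $cn$ nodes are given identifiers, so that $\Phi$ need only commute with the automorphisms fixing those nodes.

The positional sampler in (a) does more than memorize one solution, which would not give a node embedding. Its output has an exactly equivariant law.

**Corollary 1.** Over node embeddings of graphs with at most $n$ nodes, the largest gap between the optimal structural and positional sensitivities is at most $n$, and is $\Omega(n)$ for infinitely many $n$. The term $2b(G)$ in Theorem 1 cannot be replaced by $o(b(G))$.

*Why the theorem holds:* The maximum independent sets of $G$ form a hypercube $\mathbb F_2^Q$. Each coordinate is flipped by an automorphism that moves $O(1)$ nodes. A positional sampler starts from a fixed solution and applies each flip with probability $1/2$.

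These coordinates are easy to change but hard to read. For every coordinate $q$ and every set of $cn$ nodes, some product of flips changes $q$ while fixing all those nodes. Hence any function of the noise that transforms like coordinate $q$ is uncorrelated with every function of $cn$ noise values. On the other hand, any large independent set determines most coordinates in a stable way. A stable structural sampler cannot reconcile these two facts.

**Remark 1 (Higher-order noise).** One may attach independent noise to every set of at most $k$ nodes and sum over all these variables in Definition 3. The bound becomes $s(\Phi)\ge cpn/k$, for $k\le n/M$.

## 4 Results for Network Classes

Fix $\delta$ and the graphs of Theorem 2. The positional sampler reads $O(1)$ bits per output, so each output has a circuit of constant size.

**Corollary 2.** Suppose that a structural sampler outputs an independent set of size at least $\delta\alpha(G)$ with probability at least $1/2$.

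1. Computing one output requires reading $\Omega(n)$ noise values on average, even adaptively. In particular, a message-passing GNN needs depth $\Omega(\log n)$.
2. If the noise consists of fair bits, some output requires size $\exp(\Omega(n^{1/(\ell-1)}))$ for AND/OR/NOT circuits of fixed depth $\ell\ge2$.

The definition of a structural sampler applies equally to real outputs.

**Corollary 3.** There is $c_1>0$ with the following property. Call a locally Lipschitz map $\Phi$ from standard Gaussian node noise to $\mathbb R^V$ *accurate* if, with probability at least $1/2$, its output is within $\ell_1$-distance $c_1n$ of a maximum independent set. Some accurate positional map has Lipschitz constant $O(1)$. Every accurate structural map satisfies
$$\mathbb E\|\nabla\Phi\|_F^2=\Omega(n^2).$$
Its Lipschitz constant is therefore $\Omega(\sqrt n)$. If it is a polynomial with $\mathbb E\|\Phi\|_2^2=O(n)$, its degree is $\Omega(n)$.

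This covers every generator obtained by integrating an equivariant vector field, such as the probability flow of a diffusion model with the exact score.

## 5 Related Work

*Embeddings, noise and symmetry breaking:* Random identifiers make GNNs universal (Murphy et al., 2019; Abboud et al., 2021), and Lawrence et al. (2025) represent equivariant distributions through randomized canonicalization. Theorem 1 is a sensitivity analysis of that construction, using anchors in the spirit of You et al. (2019). Dym et al. (2024) prove that continuous canonicalization is often impossible. Zhou et al. (2026) argue that canonicalized diffusion models can outperform equivariant ones. Nerem et al. (2026) show that uniformly Lipschitz message-passing networks with random features are not universal across graph sizes. Their obstruction is specific to the architecture, since 2-WL separates their graphs. We know of no earlier separation of order $n$ between equivariant and unrestricted samplers of the same invariant law.

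*Limits of stable sampling:* The lower bounds of Gamarnik and Sudan (2017) and of Lovett and Viola (2012) exploit gaps in the space of solutions. Our solution space is a hypercube and has no such gaps. Holroyd and Liggett (2016) give finitely dependent colorings that no rule of bounded radius samples exactly. Spinka (2020) shows that, on amenable transitive graphs, a finite random radius always suffices for finitely dependent processes. Theorem 2 places no restriction on the radius and excludes every sampler of sublinear sensitivity.

*Tools:* We use the left-right Cayley complexes of Dinur et al. (2022). Lemma 2 is the expansion argument behind good quantum LDPC codes (Panteleev and Kalachev, 2022; Leverrier and Zémor, 2022; Dinur et al., 2023), and Lemma 3 follows the usual derivation of local testability. We reprove them because we put *different* codes on opposite sides of a square. Over a 2-group, this choice makes the global code vanish (Lemma 1), which turns the solutions into a hypercube. The grouping of near-solutions in Lemma 4 follows Anshu et al. (2023). The final graph is a conflict graph (Feige et al., 1996), amplified by expander walks (Alon et al., 1995), with symmetries of the kind used by Cai, Fürer and Immerman (1992).

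## 6 Conclusions

Positional and structural samplers produce the same distributions, but their stability can differ by the largest possible order. Long-range correlation and limited expressiveness are both absent from our example, so the loss is due to equivariance alone. The result is asymptotic: the graphs are specially constructed and the constants are large. It remains open which natural graph classes have a bounded price.

# Appendix

## A Preliminaries

Write $\mathbb F=\mathbb F_2$. We use the following known results.

**Fact 1** (Kalachev and Panteleev, 2022; see also Dinur et al., 2023). Let $\mathsf C,\mathsf R\le\mathbb F^\Delta$. Consider matrices $w=w_1+w_2$, where the columns of $w_1$ lie in $\mathsf C$ and the rows of $w_2$ lie in $\mathsf R$. The pair is *$\kappa$-product-expanding* if every such $w$ has a decomposition of this form with
$$\kappa\Delta\,\big(\#\text{nonzero columns of }w_1+\#\text{nonzero rows of }w_2\big)\le|w|.$$
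For every $\rho<1$ there is $\kappa>0$ such that two independent uniformly random subspaces, of given dimensions at most $\rho\Delta$, are $\kappa$-product-expanding with probability tending to 1 as $\Delta\to\infty$.

Choose four independent random subspaces $\mathsf C_0,\mathsf C_1,\mathsf R_0,\mathsf R_1$ of dimension $\lfloor\Delta/3\rfloor$. Their duals are also uniformly random. By Fact 1 and the Gilbert–Varshamov union bound, there is $\kappa\in(0,1]$ such that, for every large $\Delta$, we can arrange the following:

- All pairs $(\mathsf C_i,\mathsf R_j)$ and $(\mathsf C_i^\perp,\mathsf R_j^\perp)$ are $\kappa$-product-expanding.
- All eight codes have minimum distance at least $\kappa\Delta$.
- $\mathsf C_0\cap\mathsf C_1=\mathsf R_0\cap\mathsf R_1=0$.

**Fact 2** (Kazhdan, Margulis; see Lubotzky, 1994). The kernel of $SL_3(\mathbb Z)\to SL_3(\mathbb Z/2)$ has property (T). Fix a finite symmetric generating set containing the identity. On every finite quotient, averaging over this set has norm at most a fixed constant below 1 on mean-zero functions.

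The images $H$ of this kernel in $SL_3(\mathbb Z/2^k)$ are 2-groups of unbounded order. Put $\gamma=\kappa^2/100$. Let $s_1,\dots,s_\Delta\in H$ list all words of a fixed length in the generators, with repetitions. Take the length so large that the codes above exist, $\Delta\ge48/\kappa$, and left and right averaging over the list have norm at most $\gamma$ on mean-zero functions. All constants below are independent of $H$.

**Fact 3** (Hoory et al., 2006). Suppose that the random walk on a $\Delta$-regular multigraph with $m$ vertices has norm at most $\gamma$ on mean-zero functions. Then the number of directed edges from $U$ to $W$ is at most $\Delta(|U||W|/m+\gamma\sqrt{|U||W|})$. Moreover, at most a fraction $(\beta+\gamma)^{t-1}$ of the $t$-vertex walks stay inside a given set of density $\beta$.

**Fact 4** (Efron–Stein and Hermite expansions; O'Donnell, 2014, Chapters 8 and 11). Let $F\in L^2$ satisfy $\mathbb E[F\mid\omega_U]=0$ whenever $|U|\le D$. Then $\mathbb E[F(\omega)F(\omega')]\le(1-\theta)^D\,\mathbb EF^2$ for a $\theta$-perturbation $\omega'$.

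## B A Constraint System with Hidden Coordinates

*Squares and cells.* The *squares* are $Q=H\times[\Delta]^2$. The *cells* are the $N=4|H|$ elements of $H\times\{0,1\}^2$. A square $q=(h,a,b)$ has four corners
$$q_{ij}=(s_a^ihs_b^j,\,i,\,j),\qquad i,j\in\{0,1\}.$$
Each cell is a corner of exactly one square for each $(a,b)$. Thus $\lambda\in\mathbb F^Q$ restricts to a $\Delta\times\Delta$ matrix $\lambda|_x$ at each cell $x$.

*Lines.* Neighboring cells share a row or a column, which we call a *line*.

- Row $a$ of $(g,0,j)$ is also row $a$ of $(s_ag,1,j)$. This line carries the code $\mathsf R_j$.
- Column $b$ of $(g,i,0)$ is also column $b$ of $(gs_b,i,1)$. This line carries the code $\mathsf C_i$.

A line has $\Delta$ squares and two cells, and a cell has $2\Delta$ lines. Each square lies on two rows and two columns. The two rows are *opposite* in that square, as are the two columns.

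*Assignments.* For $x=(g,i,j)$, let $T_x=\mathsf C_i\otimes\mathsf R_j$ be the space of matrices with columns in $\mathsf C_i$ and rows in $\mathsf R_j$. An *assignment* $y$ chooses a coset $y_x$ of $T_x$ at every cell. A line with cells $x,x'$ is *violated* if $y_x+y_{x'}$, restricted to the line, is not in the line's code. Write $\mathrm{viol}(y)$ for the number of violated lines.

Every $\lambda\in\mathbb F^Q$ gives an assignment $\bar\lambda_x=\lambda|_x+T_x$ without violations.

**Lemma 1.** The map $\lambda\mapsto\bar\lambda$ is a bijection onto the assignments without violations.

*Proof.* Regard $\lambda$ as the matrix over the group algebra $\mathbb F[H]$ with entries $\sum_h\lambda(h,a,b)h$. Let $S=\mathrm{diag}(s_1,\dots,s_\Delta)$. The coefficient of $g$ in $S^i\lambda S^j$ is then $\lambda|_{(g,i,j)}$.

Choose matrices over $\mathbb F$ with $\mathsf C_i=\{w:P_iw=0\}$ and $\mathsf R_j=\{w:wP'_j=0\}$. Put
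$$P=\begin{pmatrix}P_0\\P_1S\end{pmatrix},\qquad P'=\begin{pmatrix}P'_0&SP'_1\end{pmatrix}.$$
Sending every group element to 1 makes $P$ injective, because $\mathsf C_0\cap\mathsf C_1=0$. Hence some matrix $E$ over $\mathbb F$ makes all entries of $EP-I$ lie in the augmentation ideal. This ideal is nilpotent, since $H$ is a 2-group. Therefore $EP$ is invertible and $P$ has a left inverse $P^-$. In the same way, $P'$ has a right inverse.

If $\bar\lambda=0$, then $P\lambda=0$, so $\lambda=0$. This proves injectivity.

Now let $y$ have no violations. Choose coset representatives and set $y^{ij}=\sum_g y_{(g,i,j)}\,g$. Agreement on the lines says that
$$P_iy^{ij}=P_iy^{i0}S^j,\qquad y^{ij}P'_j=S^iy^{0j}P'_j.\tag{1}$$
Define
$$Y=\begin{pmatrix}P_0y^{00}\\P_1y^{10}\end{pmatrix},\qquad Y'=\begin{pmatrix}y^{00}P'_0&y^{01}P'_1\end{pmatrix}.$$
By (1), both $YP'$ and $PY'$ have $(i,j)$ block $P_iy^{ij}P'_j$, so they are equal.

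Take $\lambda=P^-Y$. Then $\lambda P'=P^-PY'=Y'$. It follows that $P\lambda P'=YP'$, and cancelling $P'$ gives $P\lambda=Y$. By (1), the difference $S^i\lambda S^j-y^{ij}$ is annihilated by $P_i$ on the left and by $P'_j$ on the right. Hence $\bar\lambda=y$. ∎

A *line word* $u$ places a codeword $u_\ell$ on every line $\ell$. Let $|u|$ count the nonzero lines, and let $\partial u=\sum_\ell u_\ell\in\mathbb F^Q$. A *move* at $x$ takes a matrix in $T_x$ and adds each of its rows and columns to the corresponding line. Moves preserve $\partial u$. Call $u$ *reduced* if no move decreases $|u|$. The same definitions apply when all four codes are replaced by their duals.

**Lemma 2.** For the codes or their duals, every reduced line word with $|u|\le\gamma|H|$ satisfies $|\partial u|\ge2|u|$.

*Proof.* Let $E$ be the set of nonzero lines and $m=|E|$. For sets of lines $U,W$, let $e(U,W)$ count the triples $(\ell,\ell',q)$ with $\ell\in U$ and $\ell'\in W$ opposite in $q$. Opposition is a disjoint union of bipartite Cayley multigraphs of $H$. Fact 3 and Cauchy–Schwarz therefore give
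$$e(U,W)\le\Delta\big(|U||W|/|H|+\gamma\sqrt{|U||W|}\big).\tag{2}$$

Let $m_x$ count the nonzero lines at $x$, and call $x$ *heavy* if $m_x\ge\kappa\Delta/4$. There are at most $8m/(\kappa\Delta)$ heavy cells. The set $U$ of all lines at heavy cells thus has size at most $16m/\kappa$. Let $m_1$ count the nonzero lines with no heavy cell, and let $m_2=m-m_1$.

Each line counted by $m_1$ is nonzero on at least $\kappa\Delta$ squares. Fewer than $\kappa\Delta/2$ of these lie on a nonzero perpendicular line. At each remaining square, either $\partial u$ is nonzero or the opposite line belongs to $E$. Hence
$$\tfrac12\kappa\Delta m_1\le e(E,E)+4|\partial u|.$$

Let $u_x$ be the sum of the words on the lines of $x$. Two decompositions of $u_x$ into rows and columns differ by a move. Since $u$ is reduced, product expansion gives $|u_x|\ge\kappa\Delta m_x$. If $u_x(q)=1$, then either $\partial u(q)=1$ or some line of $x$ is opposite in $q$ to a line in $E$. Summing over heavy cells counts each square at most four times and each triple at most twice, so
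$$\kappa\Delta m_2\le2e(U,E)+4|\partial u|.$$

Combining the two estimates with (2),
$$\tfrac12\kappa\Delta m\le e(E,E)+e(U,E)+6|\partial u|\le\frac{22\gamma}{\kappa}\Delta m+6|\partial u|.$$
Since $\gamma=\kappa^2/100$, we obtain $|\partial u|\ge\kappa\Delta m/24\ge2m$. ∎

Set $\eta=\gamma/(8\Delta)$, so that $2\Delta\eta N=\gamma|H|$.

**Lemma 3.** There is a constant $K_0$ such that:

1. For every square $q$ and every set $W$ of at most $\eta N$ cells, some $\lambda$ has $\lambda_q=1$ and $\bar\lambda=0$ on $W$.
2. For every assignment with $|y|\le\eta N$, some $\lambda$ satisfies $|\lambda|\le K_0|y|$ and $|y+\bar\lambda|\le K_0\,\mathrm{viol}(y)$.
3. Every $\lambda$ satisfies $|\lambda|\le K_0|\bar\lambda|$.

*Proof.* (1) If not, linear duality puts the unit vector at $q$ in $\sum_{x\in W}T_x^\perp$. Each element of $T_x^\perp$ is a sum of rows and columns from the dual codes. The unit vector therefore equals $\partial u$ for a dual line word with $|u|\le2\Delta|W|\le\gamma|H|$. Reduce $u$. It remains nonzero, so Lemma 2 gives $|\partial u|\ge2$, a contradiction.

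(2) Choose representatives $z_x\in y_x$, with $z_x=0$ when $y_x=0$. On an unviolated line $\ell$ with cells $x,x'$, put $u_\ell=(z_x+z_{x'})|_\ell$. On a violated line, put $u_\ell=0$. Then $|u|\le2\Delta|y|$. At a square with no violated line, each corner contributes twice to $\partial u$. Hence $|\partial u|\le\Delta\,\mathrm{viol}(y)$.

Reduce $u$ by at most $2\Delta|y|$ moves, adding the matrix of each move to the corresponding $z_x$. This preserves the cosets, and the formula for $u_\ell$ on unviolated lines. By Lemma 2, we now have $|u|\le\Delta\,\mathrm{viol}(y)/2$. The representatives of neighboring cells therefore coincide on all but $\Delta\,\mathrm{viol}(y)$ lines.

Define $\lambda_q=z_{q_{00}}(q)$. The four corners agree at all but $\Delta^2\mathrm{viol}(y)$ squares, so $|y+\bar\lambda|\le4\Delta^2\mathrm{viol}(y)$. At most $(1+2\Delta)|y|$ representatives are nonzero, so $|\lambda|\le\Delta^2(1+2\Delta)|y|$.

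(3) If $|\bar\lambda|\le\eta N$, apply (2) to $y=\bar\lambda$ and use injectivity from Lemma 1. Otherwise $|\lambda|\le\Delta^2N\le(\Delta^2/\eta)|\bar\lambda|$. ∎

A *partial solution* $J$ assigns cosets to some cells and violates no line between assigned cells. Let $\mathrm{def}(J)$ count the unassigned cells. Let $d(J,J')$ count the cells where $J$ and $J'$ differ, treating "unassigned" as a value. The group $\mathbb F^Q$ acts by adding $\bar\lambda$, and this action preserves $d$ and $\mathrm{def}$. For a constant $K\ge1$,
$$|\lambda|\le K\big(d(\lambda J,J)+\mathrm{def}J\big),\tag{3}$$
$$d(J,J')\le\eta N\ \Longrightarrow\ \min_\lambda d(\lambda J,J')\le K(\mathrm{def}J+\mathrm{def}J').\tag{4}$$
Inequality (3) follows from Lemma 3(3), since $|\bar\lambda|\le d(\lambda J,J)+\mathrm{def}J$. For (4), fill the unassigned cells with zero and apply Lemma 3(2) to the sum of the two assignments. That sum has weight at most $d(J,J')$ and at most $2\Delta(\mathrm{def}J+\mathrm{def}J')$ violations.

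The next lemma reads the hidden coordinates from a nearly complete partial solution. It does not require that partial solution to be close to a complete one. On $\mathbb R^Q$ we use the norm $\|f\|^2=|Q|^{-1}\sum_qf_q^2$.

**Lemma 4.** There are constants $\varepsilon,K_1>0$ and maps $J\mapsto\psi(J)\in[0,1]$ and $J\mapsto\Psi(J)\in\mathbb R^Q$ such that:

1. $\Psi_q(\lambda J)=(-1)^{\lambda_q}\Psi_q(J)$.
2. $\|\Psi(J)\|^2\ge\psi(J)^2/2$, and $\psi(J)=1$ whenever $\mathrm{def}J\le\varepsilon N$.
3. $\|\Psi(J)-\Psi(J')\|^2\le\psi(J)^2/8+K_1d(J,J')/N$.

*Proof.* Put $r=4K\varepsilon N$, with $\varepsilon$ so small that $2r\le\eta N$ and $12Kr\le N/16$. Call $J$ *good* if $\mathrm{def}J\le2\varepsilon N$.

For good $J,J'$, write $J\sim J'$ if $\min_\lambda d(\lambda J,J')\le r$. By (4), this minimum is either at most $r$ or greater than $\eta N\ge 2r$. Hence $\sim$ is an equivalence relation, and its classes are invariant under $\mathbb F^Q$. Choose a representative $J_*$ in each class, and for $J$ in that class define
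$$L(J)=\{\lambda:d(\lambda J_*,J)\le r\}.$$
This set is nonempty, and $L(\mu J)=\mu+L(J)$.

Let $\sigma_\lambda=((-1)^{\lambda_q})_{q\in Q}$, and let $\varphi(J)$ be the average of $\sigma_\lambda$ over $L(J)$. Suppose that $J\sim J'$, $\lambda\in L(J)$ and $\lambda'\in L(J')$. Applying (3) to $J_*$ gives $|\lambda+\lambda'|\le K(3r+d(J,J'))$. Since $|Q|\ge N$,
$$\|\sigma_\lambda-\sigma_{\lambda'}\|^2\le\tfrac1{16}+4Kd(J,J')/N.$$
Taking $J'=J$ shows that $\|\varphi(J)\|^2\ge31/32$. By convexity, the displayed bound also holds for $\|\varphi(J)-\varphi(J')\|^2$. Inequivalent good $J,J'$ have $d(J,J')>\eta N$. Thus, for all good $J,J'$,
$$\|\varphi(J)-\varphi(J')\|^2\le\tfrac1{16}+4(K+1/\eta)\,d(J,J')/N.$$

Let $\psi(J)$ be $2-\mathrm{def}(J)/(\varepsilon N)$, clipped to $[0,1]$. Set $\Psi=\psi\varphi$ on good partial solutions and $\Psi=0$ elsewhere. Properties 1 and 2 follow. For property 3, use $|\psi(J)-\psi(J')|\le d(J,J')/(\varepsilon N)$ and
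$$\|\Psi(J)-\Psi(J')\|^2\le2|\psi(J)-\psi(J')|+2\min\{\psi(J),\psi(J')\}^2\,\|\varphi(J)-\varphi(J')\|^2,$$
where the last term is zero unless both partial solutions are good. ∎

## C Proofs of Theorems and Corollaries

### Proof of Theorem 1

Let $v_1,\dots,v_b$ be a base of size $b=b(G)$. Add to the noise of each node an independent uniform variable $\xi_v\in[0,1]$. Let $g=g(\xi)$ be the automorphism that minimizes $(\xi_{gv_1},\dots,\xi_{gv_b})$ lexicographically. It is almost surely unique, and $g(h\xi)=h\,g(\xi)$ for $h\in\mathrm{Aut}(G)$. Hence
$$\Phi'(\omega,\xi)=g\,\Phi(g^{-1}\omega)$$
is structural. Given $\xi$, its law is that of $gZ$, which is that of $Z$.

Call $gv_1,\dots,gv_b$ the anchors, and redraw the noise at $u$. If $u$ is an anchor neither before nor after, both minimizing tuples keep their values, so $g$ is unchanged. Summed over $u$, the probability that $g$ changes is therefore at most $2b$. Each such change affects at most $n$ outputs, so these cases contribute at most $2b$ to $s(\Phi')$.

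When $g$ is unchanged, the output changes only through redrawing coordinate $g^{-1}u$ of the input of $\Phi$. Conditioning on $\xi$ and summing over $u$ bounds this contribution by $s(\Phi)$. ∎

### Proof of Theorem 2

*The graph.* Take a regular multigraph of bounded degree on the cells whose walk has norm at most $\varepsilon/2$ on mean-zero functions. For example, multiply the $H$-coordinate by a sufficiently long random word and redraw $(i,j)$. Choose $t$ with $(1-\varepsilon/2)^{t-1}<\delta$, and call the $t$-vertex walks *blocks*.

A node of $G$ is a block together with a partial solution defined on exactly the cells of that block. Two nodes are adjacent if their partial solutions cannot be combined into one partial solution. The degree is bounded, and $n=\Theta(N)$.

The group $\mathbb F^Q$ acts on $G$ by automorphisms. A node is fixed by $\lambda$ whenever $\bar\lambda$ vanishes on its block.

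The nodes of each block form a clique, and every cell lies in a block. Hence $\alpha(G)$ is the number of blocks, and the maximum independent sets correspond to the assignments without violations. By Lemma 1, they correspond bijectively to the vectors $\lambda\in\mathbb F^Q$.

*Part (a).* For each cell $x=(h,0,0)$, fix a block starting at $x$. It has at least $2^{\Delta^2}/|T_x|\ge\Delta^2$ nodes. Use the noise bits of $\Delta^2$ of them as the values $\lambda_q$ with $q_{00}=x$. Then $\lambda$ is uniform. Select a node if its partial solution agrees with $\bar\lambda$. This samples $Z^{\mathrm{MIS}}$ exactly, and each output reads at most $t\Delta^2$ bits.

Suppose that two blocks contain equal or neighboring cells. Every node of the first has a neighbor in the second, because the value of $\bar\lambda$ at any one cell can be chosen freely to create a conflict. Every corner of $q$ is at most two lines from $q_{00}$. A required bit is therefore reached by at most two steps between blocks and one step inside a clique.

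*Parts (b) and (c).* Let $W_0$ be the set of cells in the blocks of the identified nodes. For small $c$, we have $|W_0|\le\eta N/2$.

For $Z\subseteq V$, let $J(Z)$ be the union of the partial solutions of its isolated nodes. This is a partial solution, and $J(\lambda Z)=\lambda J(Z)$. Since the degree is bounded,
$$d(J(Z),J(Z'))\le K_2\,d(Z,Z')$$
for a constant $K_2$.

If $Z$ has at least $\delta\alpha(G)$ isolated nodes, then a fraction at least $\delta$ of the blocks lie inside the domain of $J(Z)$. By Fact 3 and the choice of $t$, this forces $\mathrm{def}J(Z)\le\varepsilon N$. Writing $J_\omega=J(\Phi(\omega))$, we conclude that
$$\mathbb E\,\psi(J_\omega)^2\ge p.$$

Define $F(\omega)=\Psi(J_\omega)$ and $D=\eta N/(2t)$. Fix a square $q$ and a set $U$ of at most $D$ nodes. The blocks of $U$, together with $W_0$, cover at most $\eta N$ cells. Lemma 3(1) gives a $\lambda$ with $\lambda_q=1$ that fixes $U$ and the identified nodes pointwise.

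The map $\omega\mapsto\lambda\omega$ preserves the law of the noise and leaves $\omega_U$ unchanged. By equivariance and Lemma 4(1), it changes the sign of $F_q$. Therefore
$$\mathbb E[F_q\mid\omega_U]=0\qquad\text{whenever }|U|\le D.$$

Increase $M$ so that $\theta=M/n\ge1/D$, and discard the finitely many graphs with $n<M$. Fact 4 and Lemma 4(2) give
$$\mathbb E\|F(\omega)-F(\omega')\|^2\ge2(1-e^{-1})\,\mathbb E\|F\|^2\ge\tfrac12\,\mathbb E\,\psi(J_\omega)^2.$$
Lemma 4(3) bounds the left side by
$$\tfrac18\,\mathbb E\,\psi(J_\omega)^2+\frac{K_1K_2}{N}\,\mathbb E\,d\big(\Phi(\omega),\Phi(\omega')\big).$$
Hence
$$\mathbb E\,d\big(\Phi(\omega),\Phi(\omega')\big)\ge\frac{3pN}{8K_1K_2}.$$

Finally, take the perturbation that redraws coordinates, and redraw them one at a time. Each intermediate vector has the law of $\omega$. By the triangle inequality, the last expectation is at most $\theta n\,s(\Phi)=M\,s(\Phi)$. Both bounds follow for a small enough $c$. ∎

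For Remark 1, each noise variable is attached to at most $kt$ cells. The same proof applies with $D/k$ in place of $D$ and $k\theta$ in place of $\theta$.

### Proof of Corollary 1

By Theorem 1, a structural sampler exists, and every sensitivity is at most $n$. On the graphs of Theorem 2, an exact structural sampler has $p=1$. The gap is therefore at least $cn-M\ge c\,b(G)-M$, and $b(G)\to\infty$ by Theorem 1. ∎

### Proof of Corollary 2

Redrawing a value that was not read cannot change an output. Thus $s(\Phi)$ is at most the average number of values read per output. A message-passing network of depth $L$ reads at most $(M+1)^L$ values. This proves the first claim.

Boppana (1997) showed that a circuit of depth $\ell$ and size $m$ has total bit influence $O(\log m)^{\ell-1}$. The influence of a node is at most the sum of the influences of its bits, which gives the second claim. ∎

### Proof of Corollary 3

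Let $\Phi$ be accurate and structural. For $\tau\in[1/3,2/3]$, the set $\Phi^\tau=\{v:\Phi_v>\tau\}$ is a structural sampler. With probability at least $1/2$, it differs from a maximum independent set in at most $3c_1n$ nodes. It then has at least $\alpha(G)-3(M+1)c_1n$ isolated nodes. This is at least $\alpha(G)/2$ for small $c_1$, since $\alpha(G)\ge n/(M+1)$.

Apply Theorem 2(b) with a Gaussian perturbation and $\theta=M/n$, and average over $\tau$:
$$\frac{cn}{2}\le3\,\mathbb E\|\Phi(\omega)-\Phi(\omega')\|_1\le3\sqrt{2\theta n\,\mathbb E\|\nabla\Phi\|_F^2}.$$
The second inequality follows from Cauchy–Schwarz, the Hermite expansion and $1-(1-\theta)^k\le k\theta$. This proves $\mathbb E\|\nabla\Phi\|_F^2=\Omega(n^2)$. The other two lower bounds follow from $\|\nabla\Phi\|_F^2\le n\,\mathrm{Lip}(\Phi)^2$ and $\mathbb E\|\nabla\Phi\|_F^2\le\deg(\Phi)\,\mathbb E\|\Phi\|_2^2$.

For the positional map, replace each bit in Theorem 2(a) by $\tfrac12+B\omega_u$, clipped to $[0,1]$, and replace each output by its multilinear extension. Each output reads $O(1)$ inputs and each input affects $O(1)$ outputs, so the Lipschitz constant is $O(B)$. For a large constant $B$, the expected $\ell_1$-distance from the exact sample given by the signs of $\omega$ is at most $c_1n/2$. Markov's inequality gives accuracy. ∎
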